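# Exact subdifferential formulas for perturbed distance functions and the smoothness of the norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Banach spaces in which the limiting subdifferential of every perturbed distance function is given exactly by minimizing sequences, without well-posedness, at every point that does not solve its own perturbed problem. They are the Asplund spaces with a uniformly Gâteaux differentiable norm. In a separable space, uniform Gâteaux differentiability is also necessary and sufficient for all distance functions to be strictly Gâteaux differentiable outside their sets, up to Gauss null sets. If the space is in addition uniformly convex, the same holds for Haar null sets. Finally, every nonreflexive space with a strictly convex dual can be renormed, keeping the dual strictly convex, so that the distance function of some proper closed set is Gâteaux differentiable only on a meagre part of its complement.

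## 1. Introduction

Let $X\ne\{0\}$ be a real Banach space, $S\subset X$ a nonempty closed set and $J:S\to\mathbb R$ a lower semicontinuous (lsc) function. With each $x\in X$ one associates Baranger's problem [1]
$$\min_{w\in S}\{\|x-w\|+J(w)\}\tag{1.1}$$
and its value, the perturbed distance function
$$d_S^J(x):=\inf_{w\in S}\{\|x-w\|+J(w)\}.\tag{1.2}$$
We assume throughout that this value is finite. Then $d_S^J$ is nonexpansive and the set
$$S_0:=\{x\in S\mid d_S^J(x)=J(x)\}$$
is closed. For $J=0$ we recover the distance function $d_S$, and $S_0=S$.

Mordukhovich and Nam [2] (see also [3]) estimated the limiting subdifferential of $d_S$ outside $S$ by normal cones at nearest points. Meng, Li and Yao [4] carried these estimates over to $d_S^J$, and extensions to infimal convolutions are given in [5,6]. Out of $S_0$, the estimate of the limiting subdifferential in [4] is only an inclusion, and it requires (1.1) to be well-posed.

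An older line of work restricts the norm instead. Suppose that it is uniformly Gâteaux differentiable (UG). By results of Zajíček [7] and of Borwein, Fitzpatrick and Giles [8], $-d_S$ is then Clarke regular outside $S$. Moreover, the Clarke subdifferential of $d_S$ is the weak* closed convex hull of the cluster points of derivatives of the norm along minimizing sequences. In separable spaces it follows that $d_S$ is essentially smooth outside $S$ in the sense of Borwein and Moors [9].

The purpose of this paper is to find out what such conclusions require of the space. Theorem 3.1 gives two exact formulas for the limiting subdifferential at every point out of $S_0$. They involve no convex hull and no assumption on the solvability of (1.1). The theorem also shows that each formula holds for all $S$ and $J$ *if and only if* $X$ is Asplund and its norm is UG.

In Section 4 we prove converses to the results of [7–9]. If the norm is not UG, then every Lipschitz function of one variable, up to a positive factor and an affine term, is the restriction of a distance function to a segment outside the set. We deduce that in a separable space all distance functions are strictly Gâteaux differentiable Gauss almost everywhere outside their sets exactly when the norm is UG (Theorem 4.1). For Haar null sets we obtain the same equivalence in separable uniformly convex spaces (Theorem 4.2).

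Section 5 concerns differentiability at generic points, which was studied in [7,10–12]. Strict convexity of the dual norm is necessary for it (Remark 4.1). It is also the natural candidate for a sufficient condition, since it makes every continuous convex function generically Gâteaux differentiable [13]. Theorem 5.1 shows that, after a renorming, this candidate fails in every nonreflexive space that satisfies it. The smooth norms of Klee [14] and of Guirao, Montesinos and Zizler [15] cannot serve here, because their dual spheres contain segments. We do not obtain a characterization of the norms for which generic differentiability holds.

## 2. Preliminaries

Closed and open balls are written $\mathbb B(x,r)$ and $\mathbb U(x,r)$. We put $\mathbb B_r:=\mathbb B(0,r)$, and $\mathbb B^*$ is the closed unit ball of $X^*$. For $v\ne0$ let
$$\partial\|\cdot\|(v):=\{x^*\in\mathbb B^*\mid x^*(v)=\|v\|\}.$$
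The norm is *smooth* if this set is always a singleton, whose element is then denoted by $D(v)$. It is *UG* if, for each $h$, the quotient $(\|z+th\|+\|z-th\|-2)/t$ tends to $0$ as $t\downarrow0$, uniformly over unit vectors $z$. The function $J+\delta_S$ equals $J$ on $S$ and $+\infty$ elsewhere.

**Definition 2.1** ([3]). Let $u$ be lsc and finite at $\bar x$, and let $\varepsilon\ge0$.

(a) The Fréchet type $\varepsilon$-subdifferential is
$$\hat\partial_\varepsilon u(\bar x):=\Big\{x^*\ \Big|\ \liminf_{x\to\bar x}\frac{u(x)-u(\bar x)-x^*(x-\bar x)}{\|x-\bar x\|}\ge-\varepsilon\Big\}.$$

(b) The limiting subdifferential $\partial u(\bar x)$ consists of the weak* limits of sequences $x_k^*\in\hat\partial_{\varepsilon_k}u(x_k)$ with $\varepsilon_k\to0$, $x_k\to\bar x$ and $u(x_k)\to u(\bar x)$.

**Definition 2.2.** Let $u$ be Lipschitz and consider the quotient
$$\frac{u(x+th)-u(x)}{t}\qquad\text{as }x\to\bar x,\ t\downarrow0.\tag{2.1}$$

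(a) $u$ is *upper regular* at $\bar x$ if, for each $h$, the one-sided derivative $u'(\bar x;h)$ exists and equals the lower limit of (2.1).

(b) $u$ is *strictly differentiable* at $\bar x$ (always in the Gâteaux sense) if there is $x^*\in X^*$ such that (2.1) tends to $x^*(h)$ for each $h$.

**Remark 2.1.** If $u$ is upper regular at $\bar x$ and $u'(\bar x;-h)=-u'(\bar x;h)$, then (2.1) converges. Thus upper regularity and Gâteaux differentiability together imply strict differentiability.

Let $X$ be separable. A Borel set is *Gauss null* if every nondegenerate Gaussian measure vanishes on it. It is *Haar null* if some Borel probability measure vanishes on all its translates. Gauss null sets are Haar null, and Lipschitz functions are Gâteaux differentiable outside a Gauss null set [16, Chapter 6]. The points at which a Lipschitz function is not strictly differentiable form an $F_\sigma$ set. The function is *essentially smooth* on an open set if those of these points that lie in it form a Haar null set.

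We use Ekeland's variational principle [3, Theorem 2.26] and the following known facts.

**Proposition 2.1.**

(i) (Šmulyan; [17, Section II.6].) The norm is UG if and only if $a_k^*-b_k^*\to0$ weak* whenever $a_k^*,b_k^*\in\mathbb B^*$ and there are unit vectors $z_k$ with $a_k^*(z_k)\to1$ and $b_k^*(z_k)\to1$.

(ii) ([18].) If the norm is smooth, then $\mathbb B^*$ is weak* sequentially compact.

(iii) ([3, Theorem 3.49].) Let $X$ be Asplund, $u$ Lipschitz, $a\ne b$ and $\eta>0$. Then there are $x\in[a,b]+\mathbb B_\eta$ and $x^*\in\hat\partial_0u(x)$ with $x^*(b-a)\ge u(b)-u(a)-\eta$.

(iv) ([17, Section I.5].) If $X$ is not Asplund, there are an equivalent norm $|\cdot|$ and $c>0$ such that
$$\limsup_{h\to0}\frac{|w+h|+|w-h|-2|w|}{\|h\|}\ge c\quad\text{for each }w\in X.$$

For $\eta\ge0$ set
$$P_\eta(x):=\{w\in S\mid\|x-w\|+J(w)\le d_S^J(x)+\eta\}.$$
Clearly $P_\eta(x)\subset P_{\eta+2\|x-y\|}(y)$. A sequence is *minimizing* for $x$ if $w_k\in P_{\eta_k}(x)$ with $\eta_k\to0$.

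**Lemma 2.1.** If $\bar x\notin S_0$, there is $\rho>0$ such that $\|\bar x-w\|\ge\rho$ for each $w\in P_\rho(\bar x)$.

**Proof.** Otherwise some minimizing sequence converges to $\bar x$. Then $\bar x\in S$ and, by lower semicontinuity, $J(\bar x)\le d_S^J(\bar x)$. Hence $\bar x\in S_0$. $\square$

## 3. Exact formulas at points out of $S_0$

Write $d:=d_S^J$ and $f:=J+\delta_S$, and let $\bar x\notin S_0$. By Lemma 2.1, a minimizing sequence $\{w_k\}$ for $\bar x$ has, for large $k$, the *directions*
$$z_k:=\frac{\bar x-w_k}{\|\bar x-w_k\|}.$$

**Definition 3.1.** (a) $\mathcal M_S^J(\bar x)$ is the set of weak* limits of sequences $x_k^*\in\partial\|\cdot\|(\bar x-w_k)$, where $\{w_k\}$ is minimizing for $\bar x$.

(b) $\mathcal N_S^J(\bar x)$ is the set of weak* limits of sequences $x_k^*\in\hat\partial_{\varepsilon_k}f(w_k)$, where $\{w_k\}$ is minimizing for $\bar x$ and
$$\varepsilon_k\to0,\qquad\|x_k^*\|\to1,\qquad x_k^*(z_k)\to1.$$

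We omit the superscript when $J=0$. The next lemma refines [4, Lemma 3.3] and is proved by the same method.

**Lemma 3.1.** Let $x\notin S_0$, $x^*\in\hat\partial_\varepsilon d(x)$ and $\eta>0$. Then there is $w\in P_\eta(x)$ such that
$$x^*\in\hat\partial_{\varepsilon+\eta}f(w)\quad\text{and}\quad x^*(x-w)\ge(1-\varepsilon-\eta)\|x-w\|.$$

**Proof.** Take $\rho$ from Lemma 2.1 for $x$ and put $\varepsilon':=\varepsilon+\eta/2$. Choose $\delta\in(0,\rho)$ with
$$x^*(v)\le d(x+v)-d(x)+\varepsilon'\|v\|\quad\text{for each }v\in\mathbb B_\delta.\tag{3.1}$$
Let $t>0$ be so small that $t<\min\{\delta,\eta/2\}$ and
$$\tau:=t^2+(1+\|x^*\|)t\le\min\{\rho,\eta,\eta\delta/2\}.$$
Pick $w_0\in P_{t^2}(x)$. Since $d(x+y-w_0)\le\|x-w_0\|+f(y)$, inequality (3.1) gives
$$\varphi(y):=f(y)-f(w_0)-x^*(y-w_0)+\varepsilon'\|y-w_0\|\ge-t^2\quad\text{on }\mathbb B(w_0,\delta).$$
By Ekeland's principle there is $w\in\mathbb B(w_0,t)$ with $\varphi(w)\le0$ that minimizes $\varphi+t\|\cdot-w\|$ on $\mathbb B(w_0,\delta)$. Hence $x^*\in\hat\partial_{\varepsilon+\eta}f(w)$. Also $f(w)\le f(w_0)+\|x^*\|t$, so $w\in P_\tau(x)$ and $\|x-w\|\ge\rho$.

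For $z:=(x-w)/\|x-w\|$ we therefore have $d(x-\delta z)\le d(x)+\tau-\delta$. Taking $v=-\delta z$ in (3.1) yields $x^*(z)\ge1-\varepsilon'-\tau/\delta\ge1-\varepsilon-\eta$. $\square$

**Proposition 3.1.** In every Banach space, $\partial d_S^J(\bar x)\subset\mathcal N_S^J(\bar x)$ for each $\bar x\notin S_0$.

**Proof.** Let $x_k^*\in\hat\partial_{\varepsilon_k}d(x_k)$ converge weak*, with $x_k\to\bar x$ and $\varepsilon_k\to0$. We may assume that $x_k\notin S_0$. Lemma 3.1 with $\eta=1/k$ provides points $w_k$, and these form a minimizing sequence for $\bar x$. By Lemma 2.1 they eventually stay away from $\bar x$, so the inequality in Lemma 3.1 gives $\liminf x_k^*(z_k)\ge1$. As $d$ is nonexpansive, $\|x_k^*\|\le1+\varepsilon_k$. Thus the conditions of Definition 3.1(b) hold. $\square$

We can now prove the main theorem of this section.

**Theorem 3.1.** The following assertions are equivalent.

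(i) $X$ is Asplund and its norm is UG.

(ii) For all $S$, $J$ and $\bar x\notin S_0$,
$$\partial d_S^J(\bar x)=\mathcal M_S^J(\bar x)=\mathcal N_S^J(\bar x).\tag{3.2}$$

(iii) $\partial d_S(\bar x)=\mathcal M_S(\bar x)$ for all $S$ and $\bar x\notin S$.

(iv) $\partial d_S(\bar x)=\mathcal N_S(\bar x)$ for all $S$ and $\bar x\notin S$.

**Proof.** Assume (i). For a sequence as in Definition 3.1(b), Proposition 2.1(i) gives $x_k^*/\|x_k^*\|-D(z_k)\to0$ weak*. Together with Proposition 3.1, this shows that
$$\partial d(\bar x)\subset\mathcal N_S^J(\bar x)\subset\mathcal M_S^J(\bar x).$$
Conversely, let $w_k\in P_{\eta_k}(\bar x)$ with $\eta_k\to0$, and let $D(z_k)\to x^*$ weak*. Choose $t_k>0$ with $t_k\to0$ and $\eta_k/t_k\to0$. For large $k$,
$$d(\bar x)-d(\bar x-t_kz_k)\ge t_k-\eta_k.$$
By Proposition 2.1(iii) there are $x_k\to\bar x$ and $x_k^*\in\hat\partial_0d(x_k)\subset\mathbb B^*$ with $x_k^*(z_k)\to1$. Then $x_k^*-D(z_k)\to0$ weak*, so $x^*\in\partial d(\bar x)$. This proves (ii), which contains (iii) and (iv).

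Call a closed set *solid* if it is the closure of its interior. We show that each of (iii) and (iv) implies
$$\mathcal M_S(\bar x)\subset\partial d_S(\bar x)\quad\text{for all solid }S\text{ and }\bar x\notin S,\tag{3.3}$$
and that (3.3) implies (i).

*Step 1: (3.3) holds.* This is clear under (iii). Assume (iv), let $S$ be solid, and let $x^*\in\mathcal M_S(\bar x)$ be given by sequences $\{w_k\}$ and $\{x_k^*\}$. Choose $w_k'\in\operatorname{int}S$ with $w_k'-w_k\to0$. This sequence is minimizing, and its directions satisfy $x_k^*(z_k')\to1$. Moreover,
$$0<\gamma_k:=\operatorname{dist}(w_k',X\setminus S)\le\|\bar x-w_k'\|-d_S(\bar x)\to0.$$
Passing to a subsequence, assume $\gamma_{k+1}\le\gamma_k/2$. Then $\|w_j'-w_k'\|\ge|\gamma_j-\gamma_k|\ge\gamma_k/2$ for $j\ne k$. Hence every $w_k'$ is an isolated point of the closed set
$$S':=S\setminus\bigcup_k\big(\mathbb U(w_k',\gamma_k/2)\setminus\{w_k'\}\big).$$
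So $\hat\partial_0\delta_{S'}(w_k')=X^*$. Since $S'$ contains the boundary of $S$, we have $d_{S'}=d_S$ on $X\setminus S$. Therefore $x^*\in\mathcal N_{S'}(\bar x)=\partial d_{S'}(\bar x)=\partial d_S(\bar x)$.

*Step 2: the norm is smooth.* Let $\|e\|=1$ and $e^*\in\partial\|\cdot\|(e)$. The origin is a nearest point to $e$ in $S:=\{e^*\le0\}$, and $d_S=e^*$ near $e$. By (3.3), $\partial\|\cdot\|(e)=\{e^*\}$. Proposition 2.1(ii) now shows that the sets $\mathcal M_S(\bar x)$ are never empty.

*Step 3: $X$ is Asplund.* If not, take $|\cdot|$ and $c$ from Proposition 2.1(iv), with $\|\cdot\|\le|\cdot|\le K\|\cdot\|$. Let $S:=\{w\mid|w|\ge1\}$. By Step 2, (3.3) and Proposition 3.1, $\mathcal N_S(0)\ne\emptyset$. So for every $\varepsilon\in(0,1/2)$ there are $w\in S$ and $x^*\in\hat\partial_\varepsilon\delta_S(w)$ with $-x^*(w)\ge\|w\|/2$. As $\|x^*\|>\varepsilon$, the point $w$ is not interior to $S$. Thus $|w|=1$ and $-x^*(w)\ge1/(2K)$.

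For small $h$, the points $w_\pm:=(w\pm h)/|w\pm h|$ lie in $S$ and satisfy $\|w_\pm-w\|\le2K\|h\|$ and
$$w_++w_--2w=-(|w+h|+|w-h|-2)\,w+O(\|h\|^2).$$
Applying $x^*$, we obtain
$$\frac{|w+h|+|w-h|-2}{2K}\le4K\varepsilon\|h\|+o(\|h\|).$$
Hence $c\le8K^2\varepsilon$, which is false for small $\varepsilon$.

*Step 4: the norm is UG.* If not, take sequences violating Proposition 2.1(i) and normalize the functionals. For one of them, say $\{a_k^*\}$, the differences $a_k^*-D(z_k)$ do not tend weak* to zero. Passing to a subsequence, we find $b^*\in X^*$ and $h\in X$ with
$$D(z_k)\to b^*\ \text{weak*},\qquad a_k^*(z_k)>0,\qquad\alpha:=\sup_ka_k^*(h)<b^*(h).$$
Let $S$ be the closure of $\bigcup_k\{a_k^*\le-1\}$. It is solid, and $d_S=1+\inf_ka_k^*$ on $\mathbb U(0,1)$. The points $-z_k/a_k^*(z_k)$ form a minimizing sequence for $0$, so $b^*\in\mathcal M_S(0)$.

On the other hand, $d_S(x+th)\le d_S(x)+t\alpha$ for small $x$ and small $t>0$. Hence $x^*(h)\le\alpha$ for every $x^*\in\partial d_S(0)$. This contradicts (3.3). $\square$

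Under a compactness assumption, the theorem sharpens the inclusion of [4, Section 4] to an equality.

**Corollary 3.1.** Let $X$ be Asplund with a UG norm, and let $\bar x\notin S_0$. If every minimizing sequence for $\bar x$ has a convergent subsequence, then
$$\partial d_S^J(\bar x)=\bigcup_{w\in P_0(\bar x)}\big[\partial(J+\delta_S)(w)\cap\partial\|\cdot\|(\bar x-w)\big]=\{D(\bar x-w)\mid w\in P_0(\bar x)\}.$$

**Proof.** If a minimizing sequence $\{w_k\}$ converges to $w$, then $w\in P_0(\bar x)$ by lower semicontinuity, and $f(w_k)\to f(w)$. Hence $\mathcal N_S^J(\bar x)$ lies in the second set. The second set lies in the third, and the third lies in $\mathcal M_S^J(\bar x)$. Now apply (3.2). $\square$

## 4. Strict differentiability at almost all points

For $J=0$ the following proposition is due to [7,8], and the argument is the same for general $J$.

**Proposition 4.1.** If the norm is UG, then $d=d_S^J$ is upper regular at each $\bar x\notin S_0$.

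**Proof.** Fix $h$ and take $\rho$ from Lemma 2.1. By Proposition 2.1(i), $D(x-w)(h)\to D(\bar x-w)(h)$ as $x\to\bar x$, uniformly in $w\in P_\rho(\bar x)$. By the mean value theorem, with the same uniformity,
$$\|x+th-w\|-\|x-w\|=t\big(D(\bar x-w)(h)+o(1)\big)\quad\text{as }x\to\bar x,\ t\downarrow0.$$
Let $m:=\lim_{\eta\downarrow0}\inf\{D(\bar x-w)(h)\mid w\in P_\eta(\bar x)\}$. Choosing $w\in P_{t^2}(x+th)$ gives $d(x+th)-d(x)\ge t(m-o(1))$. Choosing $w\in P_{t^2}(\bar x)$ with $D(\bar x-w)(h)\le m+t$ gives $d(\bar x+th)-d(\bar x)\le t(m+o(1))$. The two estimates prove the assertion. $\square$

Whenever the norm is not UG, we use the following notation. By Proposition 2.1(i) there are unit vectors $z_n$ and functionals $a_n^*,b_n^*\in\mathbb B^*$ with
$$a_n^*(z_n)\to1,\qquad b_n^*(z_n)\to1,\tag{4.1}$$
such that $\{(a_n^*,b_n^*)\}$ has a weak* cluster point $(a^*,b^*)$ with $a^*\ne b^*$. Fix $h$ with $(b^*-a^*)(h)=1$, and put
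$$\sigma(v):=\max\{a^*(v),b^*(v)\},\qquad\pi_n(v):=\max\{|(a_n^*-a^*)(v)|,\,|(b_n^*-b^*)(v)|\}.$$

**Proposition 4.2.** Suppose that the norm is not UG. Let $Q\subset X$ be nonempty and compact, and let $g:Q\to(0,\infty)$ satisfy
$$g(y)-g(x)\le\sigma(y-x)\quad\text{for all }x,y\in Q.\tag{4.2}$$
Then $d_S=g$ on $Q$, where $S:=X\setminus\bigcup_{y\in Q}\mathbb U(y,g(y))$.

**Proof.** The set $S$ is closed and nonempty, and $d_S\ge g$ on $Q$. Let $x\in Q$, $\varepsilon>0$ and $r:=g(x)+2\varepsilon$. As $Q$ is compact, there is $n$ such that $\pi_n\le\varepsilon$ on $Q-x$ and both $ra_n^*(z_n)$ and $rb_n^*(z_n)$ exceed $r-\varepsilon$. Testing the norm with $a_n^*$ and $b_n^*$ gives
$$\|y-x+rz_n\|\ge\sigma(y-x)+r-2\varepsilon\ge g(y)\tag{4.3}$$
for each $y\in Q$. Thus $x-rz_n\in S$ and $d_S(x)\le g(x)+2\varepsilon$. $\square$

If $\psi:\mathbb R\to\mathbb R$ is nondecreasing and nonexpansive, then
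$$g_\psi(x):=a^*(x)+\psi\big((b^*-a^*)(x)\big)$$
satisfies (4.2) on all of $X$. Functions of this form appear in the study of eikonal equations in [19,20]. For a Lipschitz function $\phi$ and small $\gamma>0$ we may take $\psi(t)=C+t/2+\gamma\phi(t)$, with $C$ large. Proposition 4.2 then realizes $\gamma\phi$, up to an affine term, as the restriction of a distance function to $[0,h]$.

We also use Rockafellar's function [21] $\psi_0(t):=\int_0^t\mathbf 1_A$, where both $A$ and $\mathbb R\setminus A$ have positive measure in every interval. It is nowhere strictly differentiable. We write $g_0:=g_{\psi_0}$.

**Remark 4.1.** Suppose that the dual sphere contains a nondegenerate segment $[a^*,b^*]$, and define $g_0$ by these functionals. Then $g_0$ is nonexpansive and $g_0(x-tz)\le g_0(x)-t\min\{a^*(z),b^*(z)\}$ for $t\geq 0$. Hence $\max\{g_0,0\}=d_S$ for $S:=\{g_0\le0\}$. This function is nowhere strictly differentiable outside $S$. It is even generically nondifferentiable there, because the difference quotients of $\psi_0$ cluster at both $0$ and $1$ on a dense $G_\delta$ set.

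**Theorem 4.1.** The following assertions are equivalent.

(i) The norm is UG.

(ii) Every $d_S^J$ is upper regular at each point out of $S_0$.

(iii) Every $d_S$ has all one-sided directional derivatives at each point out of $S$.

(iv) The restriction of every $d_S$ to each nondegenerate segment disjoint from $S$ is strictly differentiable at some interior point of the segment.

If $X$ is separable, they are also equivalent to each of the following.

(v) Every $d_S^J$ is strictly differentiable on $X\setminus S_0$ outside a Gauss null set.

(vi) There is a Borel probability measure $\mu$ such that every $d_S$ is strictly differentiable $\mu$-almost everywhere on $X\setminus S$.

**Proof.** Proposition 4.1 gives (i)$\Rightarrow$(ii). By Remark 2.1 and the almost everywhere differentiability of Lipschitz functions, (ii) implies (iii), (iv) and (v). Clearly (v) implies (vi).

Suppose that the norm is not UG. Apply Proposition 4.2 to $Q=[-h,h]$ and $g=C+g_\psi$ with $C$ large. If $\psi$ has no right derivative at $0$, this refutes (iii). If $\psi=\psi_0$, it refutes (iv).

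Finally, given $\mu$, choose a compact set $K$ with $\mu(K)>0$. Apply Proposition 4.2 to $Q=K+[-h,h]$ and $g=C+g_0$. Then $K\cap S=\emptyset$ and $d_S$ is strictly differentiable at no point of $K$. Thus (vi) fails. $\square$

A space has an equivalent UG norm if and only if its dual ball is a uniform Eberlein compact in the weak* topology [22]. Some reflexive spaces have no such norm [23]. This gives the following corollary.

**Corollary 4.1.** A Banach space can be renormed so that (3.2) always holds if and only if it is Asplund and its dual ball is a uniform Eberlein compact. There is a reflexive space in which, for every equivalent norm, assertions (ii)–(iv) of both Theorems 3.1 and 4.1 fail.

In infinite dimensions compact sets are Haar null, so Proposition 4.2 does not decide essential smoothness. For that we need one distance function that is irregular on translates of all small compact sets. The next construction is in the spirit of [24,25].

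**Lemma 4.1.** Let $X$ be separable and infinite-dimensional. Let $\pi_n\le2\|\cdot\|$ be seminorms with kernels of finite codimension such that $\pi_n\to0$ pointwise. Let $\omega:[0,1]\to[0,\infty)$ be nondecreasing and positive on $(0,1]$. Then there are $\eta_0>0$ and $E\subset\mathbb B_{1/2}$ such that:

(a) $E$ contains a translate of each compact subset of $\mathbb B_{\eta_0}$;

(b) for each $x\in E$ and $\varepsilon>0$ there are arbitrarily large $n$ with
$$\pi_n(y-x)\le\max\{\varepsilon,\omega(\|y-x\|)\}\quad\text{for each }y\in E.$$

**Proof.** For $j\ge0$ put $\delta_j:=16^{-j}$, and choose a decreasing sequence $\eta_j>0$ with
$$\eta_j\le\delta_j/20,\qquad8\eta_j\le\omega(\delta_{j+1}/10).$$
A *node* is a finite sequence $s=(F_1,\dots,F_k)$, $k\ge1$, of nonempty finite subsets of a fixed countable dense set. Enumerate the nodes. We attach to each of them, in turn, a unit vector $e_s$ and an integer $n(s)$.

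Let $V$ be spanned by the sets occurring in $s$ or in earlier nodes, together with the earlier vectors $e_{s'}$. Take finitely many unit functionals whose maximum is at least $\|v\|/2$ at each $v\in V$. Choose a unit vector $e_s$ annihilated by these functionals and by all earlier $\pi_{n(s')}$. Then
$$\|e_s-v\|\ge\max\{\|v\|/2,\,1-\|v\|\}\ge1/3\quad\text{for each }v\in V.\tag{4.4}$$
Next choose $n(s)$ larger than all earlier integers, with $\pi_{n(s)}\le\eta_k$ on $F_1\cup\dots\cup F_k$, at $e_s$ and at all earlier $e_{s'}$. When the induction is complete, $\pi_{n(s)}(e_{s'})\le\eta_k$ for *all* nodes $s'$.

For an infinite sequence $\beta=(F_1,F_2,\dots)$ of such sets, put $F_0:=\{0\}$ and
$$E_\beta:=\sum_{j\ge1}\delta_je_{\beta|j}+\bigcap_{j\ge0}(F_j+\mathbb B_{\eta_j}),$$
where $\beta|j=(F_1,\dots,F_j)$. The set $E:=\bigcup_\beta E_\beta$ lies in $\mathbb B_{1/2}$ and satisfies (a).

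To prove (b), let $x\in E_\beta$, take $k$ with $8\eta_k\le\varepsilon$, and set $n:=n(\beta|k)$. This integer tends to infinity with $k$. Let $y\in E_{\beta'}$, and let $j\le k$ be maximal such that the first $j$ terms of $\beta$ and $\beta'$ agree. Both $\pi_n(x)$ and $\pi_n(y)$ are at most $\eta_k/15+\eta_k+2\eta_j$. Hence $\pi_n(y-x)\le8\eta_j$, which settles the case $j=k$.

If $j<k$, apply (4.4) to the later of the distinct nodes $\beta|(j+1)$ and $\beta'|(j+1)$. This gives
$$\|y-x\|\ge\frac{\delta_{j+1}}3-2\sum_{i>j+1}\delta_i-2\eta_{j+1}\ge\frac{\delta_{j+1}}{10}.$$
Therefore $8\eta_j\le\omega(\|y-x\|)$. $\square$

**Theorem 4.2.** Let $X$ be separable and uniformly convex. Then every $d_S$ is essentially smooth on $X\setminus S$ if and only if the norm is UG.

**Proof.** Sufficiency follows from Theorem 4.1. Suppose that the norm is not UG. Passing to a subsequence in (4.1), assume that $a_n^*\to a^*$ and $b_n^*\to b^*$ weak*, and that $a^*(z_n)\to\ell$.

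If $\ell=1$, then $\{z_n\}$ converges by uniform convexity, and its limit $z$ satisfies $a^*(z)=b^*(z)=1$. Remark 4.1 then applies. So let $\ell<1$. Then $\pi_n(z_n)\ge c$ for some $c\in(0,1]$ and all large $n$, and in particular $X$ is infinite-dimensional.

Let $\delta_X$ be the modulus of convexity. Apply Lemma 4.1 with
$$\omega(t):=\min\{ct/2,\ 2\delta_X(ct/36)\}.$$
Put $g:=3+g_0$ and $S:=X\setminus\bigcup_{y\in E}\mathbb U(y,g(y))$. We claim that $d_S=g$ on $E$.

Let $x\in E$, $\varepsilon\in(0,1/2)$ and $r:=g(x)+2\varepsilon\in[2,5]$. Choose $n$ as in Lemma 4.1(b), so large that $\pi_n(z_n)\ge c$ and both $a_n^*(z_n)$ and $b_n^*(z_n)$ are at least $1-\varepsilon/11$. For $y\in E$ write
$$v:=y-x,\qquad L:=\|v+rz_n\|\in[1,6],\qquad u:=(v+rz_n)/L.$$
We first show that
$$2\delta_X(\|u-z_n\|)\ge\pi_n(v)-\varepsilon.\tag{4.5}$$
This is clear if $\pi_n(v)\le\varepsilon$. Otherwise $\pi_n(v)\le\omega(\|v\|)\le c\|v\|/2$. The identity $v=L(u-z_n)+(L-r)z_n$ gives
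$$\pi_n(v)\ge c|L-r|-2L\|u-z_n\|\ge c\|v\|-18\|u-z_n\|.$$
Thus $\|u-z_n\|\ge c\|v\|/36$, and (4.5) follows from the definition of $\omega$.

Now let $p$ be $a_n^*$ or $b_n^*$. Then
$$p(u)\le\|u+z_n\|-p(z_n)\le1-2\delta_X(\|u-z_n\|)+\varepsilon/11.$$
Multiplying by $L$ and using (4.5), we obtain
$$L\ge p(v)+r+2\delta_X(\|u-z_n\|)-\varepsilon\ge p(v)+\pi_n(v)+r-2\varepsilon.$$
Hence (4.3) holds for each $y\in E$. So $x-rz_n\in S$, and the claim follows as in Proposition 4.2.

Let $Z$ be the set of points outside $S$ at which $d_S$ is not strictly differentiable. Let $K\subset\mathbb B_{\eta_0/2}$ be compact. For small $t>0$, the set $E$ contains a translate of $K+[-th,th]$. By the claim, $Z$ contains a translate of $K$. Every Borel probability measure on $X$ gives positive mass to some compact set of diameter less than $\eta_0/2$, and hence to some translate of $Z$. Thus $Z$ is not Haar null. $\square$

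## 5. Nondifferentiability at generic points

The obstruction in Remark 4.1 is a segment in the dual sphere. We now produce the same behaviour with no such segment. The first lemma constructs the norm.

**Lemma 5.1.** Let $(X,|\cdot|)$ be nonreflexive with a strictly convex dual norm. Then there are an equivalent norm $\|\cdot\|$ with a strictly convex dual, a functional $v^*\ne0$, and bounded sequences $\{q_n\}\subset X^*$ and $\{y_n\}\subset X$ such that:

(a) $q_n(y_k)=1$ if $n=k$ and $q_n(y_k)=0$ otherwise, and $q_n-(-1)^nv^*\to0$ weak*;

(b) $\|q_n\|=1+2^{-n}$;

(c) $\|p+tq_m\|\ge\|p\|+t$ whenever $t\ge0$ and $p$ is a nonnegative combination of $q_1,\dots,q_{m-1}$.

If the dual of $|\cdot|$ is locally uniformly convex, then $\|\cdot\|$ is Fréchet differentiable away from the origin.

**Proof.** By James's theorem [26], there are bounded sequences $\{\xi_k\}_{k\ge0}\subset X$ and $\{p_n\}_{n\ge0}\subset X^*$ with $p_n(\xi_k)=1$ for $n\le k$ and $p_n(\xi_k)=0$ for $n>k$. After rescaling, $|\xi_k|\le1/4$. By Proposition 2.1(ii) we may pass to a subsequence along which $\{p_n\}$ converges weak*. The limit annihilates every $\xi_k$, so after subtracting it we have $p_n\to0$ weak*.

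Let $v^*$ be a nonzero multiple of $p_0-p_1$ with $|v^*|\le1/4$. Then $v^*(\xi_k)=0$ for $k\ge1$. Put
$$q_n:=p_n+(-1)^nv^*\ \ (n\ge1),\qquad y_1:=\xi_1,\qquad y_k:=\xi_k-\xi_{k-1}\ \ (k\ge2).$$
This gives (a). For $\lambda\in\ell_1$ and $a,b\ge0$ define
$$T\lambda:=\sum_n\lambda_nq_n,\qquad\alpha(\lambda):=\sum_n|\lambda_n|+\Big(\sum_n4^{-n}\lambda_n^2\Big)^{1/2},$$
$$\Phi(a,b):=\frac{a+\sqrt{a^2+b^2}}2+b.$$
We have $\Phi(a,b)\ge a+b$ and $\Phi(a,0)=a$. The slopes of $\Phi$ are at least $1/2$ in $a$ and lie in $[1,3/2]$ in $b$. The formula
$$\|p\|:=\inf_{\lambda\in\ell_1}\Phi\big(\alpha(\lambda),|p-T\lambda|\big)\tag{5.1}$$
defines an equivalent norm on $X^*$.

*The norm is a dual norm.* Let $\{p^i\}$ be a bounded net converging weak* to $p$, and let $\Phi(\alpha(\lambda^i),|p^i-T\lambda^i|)\to\ell<\infty$. Along a subnet, $\lambda^i\to\lambda$ coordinatewise, $\|\lambda^i-\lambda\|_1\to\theta$ and $|p^i-T\lambda^i|\to b$. Then $\alpha(\lambda^i)\to\alpha(\lambda)+\theta$. Since $p_n\to0$ weak*, along a further subnet $T\lambda^i\to T\lambda+\mu v^*$ weak*, with $|\mu|\le\theta$. Hence $|p-T\lambda|\le b+\theta/4$ and
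$$\Phi\big(\alpha(\lambda),|p-T\lambda|\big)\le\Phi(\alpha(\lambda),b)+\frac{3\theta}8\le\ell-\frac\theta8.\tag{5.2}$$
It follows that the infimum in (5.1) is attained and that the new unit ball is weak* closed. So (5.1) is the dual of an equivalent norm $\|\cdot\|$ on $X$.

*The dual norm is strictly convex.* The norm $(\lambda,r)\mapsto\Phi(\alpha(\lambda),|r|)$ on $\ell_1\times X^*$ is strictly convex, because its summand $(\alpha(\lambda)^2+|r|^2)^{1/2}/2$ is. If $\|p\|=\|p'\|=\|p+p'\|/2$, then optimal pairs $(\lambda,p-T\lambda)$ and $(\lambda',p'-T\lambda')$ must therefore coincide. Hence $p=p'$.

*Properties (b) and (c).* Fix $m$ and consider the seminorm
$$\nu(p):=|p(\xi_m)|+\Big(\sum_k4^{-k}p(y_k)^2\Big)^{1/2}.$$
Since $\nu(T\lambda)\le\alpha(\lambda)$ and $\nu(r)\le|r|$, we have $\nu\le\|\cdot\|$. If $\lambda\ge0$ is supported in $\{1,\dots,m\}$, then $\nu(T\lambda)=\alpha(\lambda)$, and so $\|T\lambda\|=\alpha(\lambda)$. This gives (b) and (c).

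*Fréchet differentiability.* Assume that the dual of $|\cdot|$ is locally uniformly convex. Let $\|z\|=1$ and let $\{p^i\}$ be a net in the new dual ball with $p^i(z)\to1$. By strict convexity, $p^i$ converges weak* to the unique norming functional $p$ of $z$. Take optimal $\lambda^i$, so that $\ell=\|p\|=1$ in (5.2). This forces $\theta=0$ and $|p-T\lambda|=b$. Thus, along the subnet, $\lambda^i\to\lambda$ and $p^i-T\lambda^i\to p-T\lambda$ in norm. The argument applies to every subnet, so $p^i\to p$ in norm. Šmulyan's criterion [17, Section I.1] completes the proof. $\square$

We shall use property (c) in the following primal form.

**Lemma 5.2.** In the setting of Lemma 5.1, let $z\in X$, $\rho>\|z\|$ and $m\ge2$. Then there is $z'\in\mathbb B_\rho$ with $q_i(z')\ge q_i(z)$ for $i<m$ and $q_m(z')\ge\|z\|$.

**Proof.** Otherwise the convex set $\{(q_1(y),\dots,q_m(y))\mid y\in\mathbb B_\rho\}$ is disjoint from
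$$(q_1(z),\dots,q_{m-1}(z),\|z\|)+\mathbb R_+^m.$$
Separation yields a nonzero $\lambda\in\mathbb R^m_+$ such that, with $p:=\sum_{i<m}\lambda_iq_i$,
$$\rho\|p+\lambda_mq_m\|\le p(z)+\lambda_m\|z\|\le\|z\|\,\|p+\lambda_mq_m\|.$$
The second inequality uses (c). By (a), $p+\lambda_mq_m\ne0$, so $\rho\le\|z\|$, a contradiction. $\square$

**Theorem 5.1.** Let $X$ be a nonreflexive Banach space that has an equivalent norm with a strictly convex dual. Then there are an equivalent norm with a strictly convex dual, a nonempty closed set $S\ne X$ and a functional $v^*\ne0$ such that, in this norm, the following assertions hold.

(i) $\{v^*,-v^*\}\subset\partial d_S(x)$ for every $x\notin S$.

(ii) There is $h\in X$ such that $d_S'(x;h)$ fails to exist for all $x$ in a dense $G_\delta$ subset of $X\setminus S$.

If $X^*$ is separable, the norm can also be chosen Fréchet differentiable away from the origin.

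**Proof.** We use the norm and the sequences of Lemma 5.1. When $X^*$ is separable, we start that lemma from a norm with a locally uniformly convex dual [17, Chapter II].

*Step 1: parameters.* Put
$$\eta_1:=\frac18,\qquad r_k:=\frac{\eta_k}{42k^2},\qquad\eta_{k+1}:=\frac{r_k}k.$$
Choose integers $1=m_1<m_2<\cdots$ with $m_{k+1}\equiv k\pmod2$ and $k\,2^{-m_{k+1}}\le\eta_{k+1}$. Let $A_k:=\{j/k\mid j\in\mathbb Z,\ |j|\le3k^2\}$ and
$$\psi_k(t):=-\operatorname{meas}\big([t,\infty)\cap(A_k+[-3r_k,3r_k])\big).$$
Then $\psi_k$ is nondecreasing and nonexpansive, and $-\eta_k\le\psi_k\le0$. The function $\Psi_k(a,b):=a+\psi_k(b-a)$ is nondecreasing in each variable and satisfies
$$\Psi_k(a+t,b+t)=\Psi_k(a,b)+t.\tag{5.3}$$

*Step 2: an increasing sequence of sets.* Let $C_1:=\{q_1\le0\}$. Given $C_k$, write $d_k:=d_{C_k}$ and $m:=m_{k+1}$, and define
$$u_k:=\Psi_k(d_k,q_m),\qquad C_{k+1}:=\{u_k\le0\}.$$
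Since $d_k-\eta_k\le u_k\le d_k$, we have $0\in C_k\subset C_{k+1}$.

Call a function $u$ *$n$-monotone* if $u(x)\le u(y)$ whenever $q_i(x)\le q_i(y)$ for all $i\le n$. If $u$ is $n$-monotone, so is the distance function of $\{u\le0\}$. Indeed, this set is stable under subtraction of vectors on which $q_1,\dots,q_n$ are nonnegative. By induction, $d_k$ is $m_k$-monotone.

Writing $u_k^+:=\max\{u_k,0\}$, we claim that
$$d_{k+1}\le u_k^+\le(1+2^{-m})\,d_{k+1}.\tag{5.4}$$
By (5.3), the monotonicity of $\Psi_k$ and Lemma 5.1(b), $u_k$ has Lipschitz constant at most $1+2^{-m}$. This gives the second inequality.

For the first, suppose that $r:=u_k(x)>0$ and let $\rho>r$. Since $d_k(x)\ge r$, moving towards an almost nearest point of $C_k$ gives a vector $z$ with
$$r\le\|z\|<\rho,\qquad d_k(x-z)\le d_k(x)-r.$$
Take $z'$ from Lemma 5.2. By monotonicity $d_k(x-z')\le d_k(x)-r$, and also $q_m(x-z')\le q_m(x)-r$. By (5.3), $u_k(x-z')\le0$. Hence $d_{k+1}(x)\le\rho$, and (5.4) is proved.

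*Step 3: the limit set.* Let $S$ be the closure of $\bigcup_kC_k$, so that $d_k\downarrow d_S$. On $\mathbb B_k$ we have $d_{k+1}\le k$, and (5.4) gives
$$0\le u_k^+-d_{k+1}\le\eta_{k+1},\qquad0\le d_k-d_{k+1}\le2\eta_k.$$
Summing, and using $\eta_{k+1}\le\eta_k/2$, we obtain
$$0\le u_k^+-d_S\le5\eta_{k+1}=\frac{5r_k}k\quad\text{on }\mathbb B_k.\tag{5.5}$$
Likewise $d_S\ge d_1-4\eta_1=d_1-1/2$ on $\mathbb B_1$. Since $\sup_{\mathbb B_1}d_1=1$, we have $S\ne X$.

*Step 4: almost affine pieces.* Fix $x\notin S$. Let $k$ be large and $m=m_{k+1}$. Since $|q_m(x)-d_k(x)|\le3k$, there is $s\in[0,1/k]$ with $q_m(x)-d_k(x)+s\in A_k$. Put $x_k:=x+sy_m$, so that $x_k\to x$.

By Lemma 5.1(a) and $m_k$-monotonicity, $d_k(x_k)=d_k(x)$. Hence $(q_m-d_k)(x_k)\in A_k$. The function $q_m-d_k$ has Lipschitz constant at most $3$, so it maps $\mathbb B(x_k,r_k)$ into an interval on which $\psi_k$ has slope one. Thus $u_k-q_m$ is constant on this ball.

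For large $k$ the ball lies in $\mathbb B_k\setminus S$, where $u_k^+\ge d_S>0$. By (5.5),
$$\text{the oscillation of }d_S-q_{m_{k+1}}\text{ on }\mathbb B(x_k,r_k)\text{ is at most }5r_k/k.\tag{5.6}$$

*Step 5: conclusion.* By (5.6) and Ekeland's principle, there is $x_k'\in\mathbb B(x_k,r_k/2)$ with
$$q_{m_{k+1}}\in\hat\partial_{10/k}d_S(x_k').$$
Since $q_{m_{k+1}}-(-1)^kv^*\to0$ weak*, assertion (i) follows.

Choose a unit vector $h$ with $v^*(h)=2c>0$. By (5.6),
$$\frac{d_S(x_k+r_kh)-d_S(x_k)}{r_k}-2c(-1)^k\to0.$$
As $x\notin S$ was arbitrary, each of the open sets
$$G_n^\pm:=\{y\notin S\mid\pm(d_S(y+th)-d_S(y))>ct\text{ for some }t\in(0,1/n)\}$$
is dense in $X\setminus S$. At every point of $\bigcap_n(G_n^+\cap G_n^-)$ the derivative in the direction $h$ fails to exist. Baire's theorem gives (ii). $\square$

Every separable Banach space has an equivalent norm with a strictly convex dual [17, Chapter II]. Theorem 5.1 therefore applies to all separable nonreflexive spaces.

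## References

[1] J. Baranger, Existence de solutions pour des problèmes d'optimisation non convexe, J. Math. Pures Appl. 52 (1973).

[2] B.S. Mordukhovich, N.M. Nam, Subgradient of distance functions with applications to Lipschitzian stability, Math. Program. 104 (2005) 635–668.

[3] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I, Springer, Berlin, 2006.

[4] L. Meng, C. Li, J.-C. Yao, Limiting subdifferentials of perturbed distance functions in Banach spaces, Nonlinear Anal. 75 (2012) 1483–1495.

[5] N.M. Nam, D.V. Cuong, Generalized differentiation and characterizations for differentiability of infimal convolutions, Set-Valued Var. Anal. 23 (2015) 333–353.

[6] G.E. Ivanov, L. Thibault, Well-posedness and subdifferentials of optimal value and infimal convolution, Set-Valued Var. Anal. 27 (2019) 841–861.

[7] L. Zajíček, Differentiability of the distance function and points of multi-valuedness of the metric projection in Banach space, Czechoslovak Math. J. 33 (1983) 292–308.

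[8] J.M. Borwein, S.P. Fitzpatrick, J.R. Giles, The differentiability of real functions on normed linear space using generalized subgradients, J. Math. Anal. Appl. 128 (1987) 512–534.

[9] J.M. Borwein, W.B. Moors, Essentially smooth Lipschitz functions, J. Funct. Anal. 149 (1997) 305–351.

[10] S. Fitzpatrick, Metric projections and the differentiability of distance functions, Bull. Austral. Math. Soc. 22 (1980) 291–312.

[11] L. Zajíček, On the Fréchet differentiability of distance functions, Rend. Circ. Mat. Palermo (2) Suppl. 5 (1984) 161–165.

[12] G. de Barra, S. Fitzpatrick, J.R. Giles, On generic differentiability of locally Lipschitz functions on Banach space, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988).

[13] E. Asplund, Fréchet differentiability of convex functions, Acta Math. 121 (1968) 31–47.

[14] V. Klee, Some new results on smoothness and rotundity in normed linear spaces, Math. Ann. 139 (1959) 51–63.

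[15] A.J. Guirao, V. Montesinos, V. Zizler, On a classical renorming construction of V. Klee, J. Math. Anal. Appl. 385 (2012) 458–465.

[16] Y. Benyamini, J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., Providence, 2000.

[17] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[18] J. Hagler, F. Sullivan, Smoothness and weak* sequential compactness, Proc. Amer. Math. Soc. 78 (1980) 497–503.

[19] L.A. Caffarelli, M.G. Crandall, Distance functions and almost global solutions of eikonal equations, Comm. Partial Differential Equations 35 (2010) 391–414.

[20] T.M. Lê, S. Tapia-García, Sharp regularity results for eikonal equations in Banach spaces, arXiv:2609.20145, 2026.

[21] R.T. Rockafellar, Favorable classes of Lipschitz-continuous functions in subgradient optimization, in: Progress in Nondifferentiable Optimization, IIASA, Laxenburg, 1982.

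[22] M. Fabian, G. Godefroy, V. Zizler, The structure of uniformly Gateaux smooth Banach spaces, Israel J. Math. 124 (2001) 243–252.

[23] D.N. Kutzarova, S.L. Troyanski, Reflexive Banach spaces without equivalent norms which are uniformly convex or uniformly differentiable in every direction, Studia Math. 72 (1982) 91–95.

[24] J. Matoušek, E. Matoušková, A highly non-smooth norm on Hilbert space, Israel J. Math. 112 (1999) 1–27.

[25] E. Matoušková, Lipschitz images of Haar null sets, Bull. London Math. Soc. 32 (2000) 235–244.

[26] R.C. James, Weak compactness and reflexivity, Israel J. Math. 2 (1964) 101–119.
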